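# Optimum Steiner Tree Packing on Planar Graphs: The Consecutive Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a plane graph with $n$ nodes be given, together with $k\ge 2$ disjoint terminal sets that lie in consecutive order on the outer face and contain $\tau$ terminals in total. We consider the convex hull of the incidence vectors of all edge sets that contain edge disjoint Steiner trees for these sets. We show that it is the projection of an explicit linear system with $O(n^3\tau^3)$ variables and constraints and with coefficients $0,\pm1$. For nonnegative edge lengths, a shortest packing can be found in strongly polynomial time, with $k$ part of the input. Both results also hold for node disjoint trees.

Grötschel, Martin and Weismantel described this polytope for terminal pairs on wheels. Unlike theirs, our system uses auxiliary variables, and we show that facet coefficients in the edge variables become unbounded. For consecutive terminal pairs our algorithm takes $O(n^3)$ time, which improves the $O(kn^5)$ bound of Borradaile, Nayyeri and Zafarani.

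## 1 Introduction

Routing a circuit means connecting several sets of terminals by disjoint trees, preferably of small total length. Planar graphs with all terminals on the outer face are a basic model for this task. For terminal pairs satisfying a parity condition, the theorem of Okamura and Seymour [14] tells us when edge disjoint paths exist. Without the parity condition the existence question is $\mathcal{NP}$-complete [16], and with it the minimization of the total length is still $\mathcal{NP}$-hard [4]. Some restriction on the graph or on the terminals is therefore needed.

Grötschel, Martin and Weismantel [10] restricted both. For a wheel with terminal pairs in consecutive order on the outer cycle, they gave a strongly polynomial algorithm and determined all facets of the path packing polytope. They asked whether wheels can be replaced by planar graphs, whether Steiner trees can be handled, and which other packing polytopes have explicit complete descriptions.

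The later results known to us are algorithmic and concern paths. In planar graphs, shortest node disjoint paths can be found in polynomial time if all sources lie on one face and all sinks on another [5], or if there are three pairs on one face [12]. A recent preprint [17] treats any fixed number of pairs in arbitrary undirected graphs. The closest result is that of Borradaile, Nayyeri and Zafarani [3], who find shortest node disjoint paths for $k$ consecutive pairs on the outer face in time $O(kn^5)$. Their subproblems are defined by shortest paths and change with the length function, so their recursion does not directly describe a polytope.

We answer the three questions above for all plane graphs with disjoint consecutive terminal sets of arbitrary sizes on the outer face. For edge disjoint and for node disjoint packings, we obtain a strongly polynomial algorithm for nonnegative lengths (Theorem 2.8) and a complete linear description of polynomial size with auxiliary variables (Theorem 4.2). For pairs the running time is $O(n^3)$. We also describe the polytope in the edge variables alone (Theorem 4.1), but this description is redundant, and on wheels the list of facets in [10] remains more explicit. That list has coefficients of absolute value at most 2. We show that no bound holds for planar graphs, even for pairs (Lemma 3.3).

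Our method is to triangulate the space between the trees in a straight-line drawing. We take the idea of gluing oriented triangles, allowing overlaps and controlling them by winding numbers, from Biedl et al. [2], who use it to find a single closed curve around prescribed faces. We also use the interval recursion for one Steiner tree from [7], and the passage from dynamic programs to linear systems from [13]. The main new step is Lemma 2.6. It shows that every solution of the recursion contains $k$ disjoint trees, although the recursion never tests disjointness.

## 2 A Strongly Polynomial Algorithm

Throughout, $G=(V,E)$ is a graph with $n$ nodes and without loops or parallel edges. Paths, cycles and trees are identified with their edge sets, and $c(F):=\sum_{e\in F}c_e$.

The graph is drawn without crossings in a closed disc. Distinct nodes $t_1,\dots,t_\tau$, the *terminals*, lie on the boundary circle in this order, and the rest of the drawing lies in the interior. A list $\mathcal T=(T_1,\dots,T_k)$, $k\ge2$, is *consecutive* if it arises by cutting the sequence $t_1,\dots,t_\tau$ into blocks of at least two terminals each. The first and last terminals of $T_i$ are denoted by $l_i$ and $r_i$.

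A set $F\subseteq E$ is an *edge disjoint packing* if it contains pairwise edge disjoint trees $S_1,\dots,S_k$ with $T_i\subseteq V(S_i)$. *Node disjoint packings* are defined in the same way. The word *packing* alone refers to either notion, fixed once and for all.

**Problem 2.1 (Packing Steiner trees with consecutive terminal sets)**

*Instance:* A graph $G$ drawn as above, a consecutive list $\mathcal T$, and lengths $w_e\ge0$, $e\in E$.

*Problem:* Find a packing $F$ that minimizes $w(F)$, or decide that there is no packing.

The problem of [10] is the edge disjoint case in which $G$ is a wheel and all $T_i$ are pairs.

We first reduce both versions to a normal form. A graph is *standard* if all terminals have degree one and no two of them are adjacent. For a standard graph $H$, let $\hat H$ arise by adding the cycle $Z=(t_1,\dots,t_\tau,t_1)$ along the boundary circle. Let $A_i$ be the subpath of $Z$ from $l_i$ to $r_i$ with node set $T_i$. The remaining edges $r_1l_2,\dots,r_kl_1$ of $Z$ are the *gaps*. For a set $R$ of faces of $\hat H$, let $\partial R$ be the set of edges that have a face of $R$ on exactly one side. Two observations will be used repeatedly.

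**(A)** If $\partial R\cap Z=A_i$, then $\partial R\setminus Z$ contains an $[l_i,r_i]$-path. Indeed, all degrees in $\partial R$ are even, so $l_i$ and $r_i$ are the only nodes of odd degree in $\partial R\setminus Z$.

**(B)** An $[l_i,r_i]$-path $Q_i$ of $H$ has no terminal as an inner node. Hence $Q_i\cup A_i$ is a cycle and bounds a closed disc $D_i$. If $Q_i$ and $Q_j$ are node disjoint, then $D_i\cap D_j=\emptyset$. This is because the two cycles are disjoint and each contains an edge of $Z$, so that neither lies inside the other.

**Lemma 2.2** *An edge set $F$ of a standard graph is a node disjoint packing if and only if*

(i) *$F$ contains pairwise node disjoint $[l_i,r_i]$-paths $Q_i$, $i=1,\dots,k$, and*

(ii) *for each $i$, any two terminals of $T_i$ are joined by a path in $F$.*

**Proof.** Necessity is clear. For sufficiency, let $t\in T_i\setminus\{l_i,r_i\}$ and take a path in $F$ from $t$ to $l_i$. Its first edge enters the interior of $D_i$, and none of its inner nodes is a terminal. It therefore stays in $D_i$ until it meets $Q_i$. So the edges of $F$ lying in $D_i$ connect $T_i$, and the discs are disjoint by (B). ∎

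**Lemma 2.3** *For either notion of packing, one can construct a standard graph $H$ with $O(n)$ nodes, with consecutive terminal sets of the same sizes as before, and with edge set $E\cup E_0$, $E\cap E_0=\emptyset$, such that the following holds. A set $F\subseteq E$ is a packing in $G$ if and only if $F\cup E_0$ is a node disjoint packing in $H$.*

**Proof.** Attach a new leaf to every terminal, enlarge the disc, and let the leaves take over the role and the names of the terminals. The resulting graph $G'$ is standard. A set $F$ is a packing in $G$ exactly if $F$ together with the new edges is one in $G'$. In the node disjoint case we take $H:=G'$.

In the edge disjoint case we obtain $H$ from $G'$ by replacing every node of degree $d\ge4$ by a small cycle of length $d$, with one of the old edges at each node of the cycle. The set $E_0$ consists of all new edges. Contracting the small cycles turns node disjoint trees of $H$ into edge disjoint connected subgraphs of $G'$. This proves one direction.

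Now let $F$ be an edge disjoint packing in $G$. Condition (ii) of Lemma 2.2 holds for $F\cup E_0$, and we verify (i). Take edge disjoint $[l_i,r_i]$-paths $P_i$ in $G'$ whose edges lie in $F\cup E_0$. Let $Y_i$ be the set of faces of $\hat G'$ inside the cycle $P_i\cup A_i$, and put
$$R_i:=Y_i\setminus\bigcup_{j\ne i}Y_j .$$
Since $\partial Y_j=P_j\cup A_j$, we have $\partial R_i\cap Z=A_i$ and $\partial R_i\setminus Z\subseteq\bigcup_jP_j$. For $i\neq j$, an edge with $R_i$ on one side and $R_j$ on the other would lie in $\partial Y_i\cap\partial Y_j=\emptyset$. So the sets $\partial R_i$ are pairwise disjoint.

The faces of $\hat H$ are those of $\hat G'$ and the interiors of the small cycles. On passing to $\hat H$, the set $\partial R_i$ gains only edges of small cycles. Such an edge has a new face on one side and thus belongs to at most one $\partial R_i$. By (A), $F\cup E_0$ contains edge disjoint $[l_i,r_i]$-paths in $H$. They are node disjoint, because terminals have degree one and all other nodes have degree at most three. ∎

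From now on we work in $H$ and give the edges of $E_0$ length zero. We fix a straight-line plane drawing of the simple graph $\hat H$ in which $Z$ bounds the outer face and $t_1,\dots,t_\tau$ run counterclockwise. Such a drawing with integer coordinates of size $O(n)$ is obtained in time $O(n^2)$ by extending $\hat H$ to a triangulation and applying [8]. The drawing does not depend on $w$.

The idea of the recursion is as follows. The $[l_i,r_i]$-paths of a node disjoint packing, together with the gaps, form a simple polygon. We assemble this polygon from triangles. The remaining parts of the trees are attached to its corners, and an index records which terminals have been served so far.

**Definition 2.4** *Let $I_i:=\{a\mid t_a,t_{a+1}\in T_i\}$. A* port *is a pair $(v,a)$ consisting of a node $v$ of $H$ and an index $a\in I_1\cup\dots\cup I_k$. There are two kinds of* states:

- *$B(v,a,b)$, where $v$ is a node and $a<b$ belong to the same set $I_i$;*
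- *$K(p,q)$, where $p=(u,a)$ and $q=(v,b)$ are ports with $a\le b$.*

*The* initial state *is $s_0:=K((l_1,1),(r_k,\tau-1))$. A* rule *$\rho$ has a state $h(\rho)$ as its* head, *a set $N(\rho)$ of at most two* successor *states, and possibly an edge of $H$ as its* label. *The rules are the following, whenever the states involved exist.*

| | Head | Successors | Label | Condition |
|---|---|---|---|---|
| R1 | $B(t_b,b-1,b)$ | none | none | |
| R2 | $B(v,a,b)$ | $B(u,a,b)$ | $uv$ | $uv\in E(H)$ |
| R3 | $B(v,a,b)$ | $B(v,a,j)$, $B(v,j,b)$ | none | $a<j<b$ |
| R4 | $K((u,a),(v,b))$ | $B(v,a,b)$ if $a<b$, none if $a=b$ | $uv$ | $uv\in E(H)$, and $a,b$ lie in the same $I_i$ |
| R5 | $K((r_i,\max I_i),(l_{i+1},\min I_{i+1}))$ | none | none | $1\le i<k$ |
| R6 | $K(p,q)$ | $K(p,p')$, $K(p',q)$ | none | the nodes of $p,p',q$ form a nondegenerate counterclockwise triangle |

*A* derivation *of a state $s$ is a finite tree consisting of a rule with head $s$ and one derivation of each successor of that rule. Its* cost *is the total length of its labels, counted with multiplicity.*

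There are $O(n\tau)$ ports, $O(n^2\tau^2)$ states and $O(n^3\tau^3)$ rules. Rules R1–R3 form the interval recursion of [7]. By induction, the labels of any derivation of $B(v,a,b)$ connect $v$ to $t_{a+1},\dots,t_b$.

**Lemma 2.5** *For every node disjoint packing $F$ in $H$, there is a derivation of $s_0$ whose labels belong to $F$ and in which no label occurs twice.*

**Proof.** Choose node disjoint trees $S_i\subseteq F$ such that $T_i$ is the set of leaves of $S_i$, and root $S_i$ at $l_i$. For a node $v\ne l_i$ of $S_i$, let $L(v)$ be the set of terminals in the subtree rooted at $v$. These terminals have consecutive indices. For suppose that $a<j<b$, $t_a,t_b\in L(v)$ and $t_j\notin L(v)$. Then the tree paths from $t_a$ to $t_b$ and from $l_i$ to $t_j$ are node disjoint and their ends alternate on $Z$, contradicting planarity.

Let $P_i=(v_0,\dots,v_d)$ be the $[l_i,r_i]$-path in $S_i$. Consider a node $v$ and a nonempty set of children of $v$ outside $P_i$ whose sets $L$ have union $\{t_{a+1},\dots,t_b\}$. Then $B(v,a,b)$ has a derivation whose labels are the edges from $v$ to these children and all edges below them, each taken once. This follows by induction on the number of these edges: R3 separates the children, R2 descends to a single child, and R1 applies at a leaf.

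For $1\le j\le d$ the set $L(v_j)$ contains $r_i$, so we may define $a_{j-1}$ by $L(v_j)=\{t_{a_{j-1}+1},\dots,r_i\}$. With $a_d:=a_{d-1}$ we have
$$\min I_i=a_0\le a_1\le\dots\le a_d=\max I_i .$$
The subtrees at the children of $v_j$ outside $P_i$ contain exactly the terminals $t_{a_{j-1}+1},\dots,t_{a_j}$. Hence R4 yields derivations of the states $K((v_{j-1},a_{j-1}),(v_j,a_j))$, $j=1,\dots,d$, which together use every edge of $S_i$ once.

Concatenate these port sequences for $i=1,\dots,k$ to obtain $p_0,\dots,p_N$. Using R5 at the gaps, we have a derivation of every state $K(p_{j-1},p_j)$. The nodes of $p_0,\dots,p_N$ form a simple polygon. It lies in the closed region bounded by $Z$ and traverses the gap $r_kl_1$ in the same direction as $Z$, so it runs counterclockwise. Triangulate it by diagonals [1, Theorem 3.1]. Start with the side $p_0p_N$, apply R6 to the triangle on this side, and continue recursively with those of its other two sides that are diagonals. This gives the required derivation of $s_0=K(p_0,p_N)$. ∎

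In an arbitrary derivation the triangles may overlap, and the walks along their boundary may cross themselves and each other. The converse of Lemma 2.5 holds all the same.

**Lemma 2.6** *The set $F$ of labels of any derivation of $s_0$ is a node disjoint packing in $H$.*

**Proof.** We verify the conditions of Lemma 2.2 in four steps.

*Step 1: The walks.* The occurrences of $K$-states in the derivation form a binary tree, with R6 at the inner nodes and R4 or R5 at the leaves. From left to right the leaves read $K(p_0,p_1),\dots,K(p_{N-1},p_N)$, where $s_0=K(p_0,p_N)$. We call $0,\dots,N$ the *positions*.

Rule R4 keeps the index within one set $I_i$, and R5 moves it from $I_i$ to $I_{i+1}$. So each of the $k-1$ rules R5 occurs exactly once, and the positions with index in $I_i$ trace a walk $P_i$ in $F$ from $l_i$ to $r_i$. Along $P_i$ the index increases from $\min I_i$ to $\max I_i$. Thus every $t_j\in T_i\setminus\{l_i,r_i\}$ satisfies $a<j\le b$ for some step from $(u,a)$ to $(v,b)$ of this walk. The derivation of the successor $B(v,a,b)$ connects $t_j$ to $P_i$. This proves (ii).

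*Step 2: Winding numbers.* We treat walks as formal sums of directed segments, a reversed segment being the negative of the original one. The path $A_i$ is directed from $l_i$ to $r_i$. Let $W$ be the closed walk formed by $P_1,\dots,P_k$ and all $k$ gaps. Then
$$Z=W+\sum_{i=1}^k(A_i-P_i).$$
The occurrences of R6 triangulate the abstract polygon with corners $0,\dots,N$. Each of them also defines a counterclockwise triangle in the plane. The boundaries of these triangles add up to $W$, since every diagonal occurs once in each direction.

Call a point $\xi$ *generic* if it lies on no line through two nodes. For generic $\xi$, let $\omega_i(\xi)$ be the winding number of $A_i-P_i$ around $\xi$. Let $\nu(\xi)\ge0$ be the number of triangles containing $\xi$, counted with multiplicity. Winding numbers are additive, so
$$\nu(\xi)+\sum_{i=1}^k\omega_i(\xi)=1\qquad\text{for all generic $\xi$ inside $Z$.}\tag{1}$$

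*Step 3: New paths.* The vector $\omega=(\omega_1,\dots,\omega_k)$ is constant on each face of $\hat H$ and is zero on the outer face. Let $R_i$ be the set of faces on which $\omega$ is the $i$-th unit vector.

Crossing an edge of $A_j$ from the outer face raises $\omega_j$ by one and leaves the other coordinates unchanged. Crossing a gap, or an edge of $H$ outside $F$, changes nothing. Hence $\partial R_i\cap Z=A_i$ and $\partial R_i\setminus Z\subseteq F$. By (A), there is an $[l_i,r_i]$-path $Q_i\subseteq F\cap\partial R_i$. It may use edges from several of the walks $P_j$.

*Step 4: Disjointness.* Suppose that $Q_i$ and $Q_j$, $i\ne j$, share a node $v$. Terminals have degree one, so $v$ is not a terminal and lies strictly inside $Z$.

Consider a position $g$ whose node is $v$. The steps into and out of $g$ belong to the same walk. Let $\Delta_g$ be the sum of the boundaries of all triangles that have the position $g$ as a corner. The diagonals at $g$ cancel in this sum. What remains are the steps into and out of $g$, and the triangle sides opposite to $g$. The opposite sides do not contain the point $v$, because the triangles are nondegenerate.

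For $m=1,\dots,k$, let $\Gamma_m$ be the sum of the $\Delta_g$ over all positions $g$ at which $P_m$ visits $v$. In $A_m-P_m+\Gamma_m$, all segments containing $v$ cancel. Its winding number therefore has a constant value $\mu_m$ near $v$. For generic $\xi$ near $v$ we get
$$\mu_m=\omega_m(\xi)+\sigma_m(\xi),$$
where $\sigma_m(\xi)\ge0$ counts the triangles in $\Gamma_m$ that contain $\xi$. A nondegenerate triangle has at most one corner at $v$, so $\sum_m\sigma_m(\xi)\le\nu(\xi)$. With (1) this gives
$$\sum_{m=1}^k\mu_m\le1 .$$
The node $v$ is incident with a face of $R_i$. Choosing $\xi$ in this face shows that $\mu_i\ge1$ and that $\mu_m\ge0$ for all $m$. The node $v$ is also incident with a face of $R_j$, so $\mu_j\ge1$. This is a contradiction, and (i) follows. ∎

For terminal pairs and one given length function, most ports can be discarded. The idea of confining each path to the region cut off by a shortest path is from [3, Lemma 3.1]. We implement it with isolating cuts [6].

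**Lemma 2.7** *Let all $T_i$ be pairs and let $w\ge0$. If a packing exists, then one can find in time $O(kn^2)$ a set of $O(n)$ ports such that some derivation of $s_0$ uses only these ports and costs no more than a shortest packing.*

**Proof.** Call a set $X$ of bounded faces of $\hat H$ *$i$-admissible* if $\partial X\cap Z=A_i$. This means that $X$ contains the bounded face at the edge $A_i$ and no face at any other edge of $Z$. The function $d(X):=w(\partial X\setminus Z)$ is a cut function of the dual graph. Let $X_i$ be the inclusionwise minimal minimizer of $d$ among the $i$-admissible sets. It is found by one maximum flow computation in a graph of size $O(n)$, which takes time $O(n^2)$ by [15].

For $i\ne j$, the set $X_i\setminus X_j$ is $i$-admissible, the set $X_j\setminus X_i$ is $j$-admissible, and
$$d(X_i\setminus X_j)+d(X_j\setminus X_i)\le d(X_i)+d(X_j).$$
Minimality gives $X_i\cap X_j=\emptyset$. We have $I_i=\{2i-1\}$, and we keep the port $(v,2i-1)$ if $v$ is incident with a face of $X_i$. The number of ports kept is at most the number of node-face incidences, which is $O(n)$.

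Let $P_1,\dots,P_k$ be the paths of a shortest node disjoint packing in $H$, and let $Y_i$ be the set of faces inside $P_i\cup A_i$. Both $X_i\cap Y_i$ and $X_i\cup Y_i$ are $i$-admissible. By submodularity,
$$d(X_i\cap Y_i)\le d(X_i)+d(Y_i)-d(X_i\cup Y_i)\le d(Y_i)=w(P_i).$$
By (A), $\partial(X_i\cap Y_i)\setminus Z$ contains an $[l_i,r_i]$-path $P_i'$, and $w(P_i')\le w(P_i)$. This path lies in the disc bounded by $P_i\cup A_i$, so the paths $P_i'$ are node disjoint by (B). Every node of $P_i'$ is incident with a face of $X_i$. The derivation constructed from these paths in Lemma 2.5 thus uses only ports that we have kept. ∎

**Theorem 2.8** *For edge disjoint and for node disjoint packings, Problem 2.1 can be solved in strongly polynomial time, with $O(n^3\tau^3)$ arithmetic operations. If all terminal sets are pairs, $O(n^3)$ operations suffice.*

**Proof.** By Lemmas 2.3, 2.5 and 2.6, a packing exists if and only if $s_0$ has a derivation. In that case the labels in $E$ of a cheapest derivation form a shortest packing.

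Knuth's generalization of Dijkstra's algorithm [11] computes the least derivation costs of the states in nondecreasing order. It evaluates each rule once, when all its successors have been settled. With Fibonacci heaps [9] it takes $O(\alpha+\beta\log\beta)$ operations for $\alpha$ rules and $\beta$ states. Lengths are only added and compared, and values above $w(E)$ can be discarded.

Each settled state stores a best rule, whose successors were settled earlier. One pass through these rules in reverse order yields the labels of a cheapest derivation of $s_0$ with their multiplicities. The trees themselves are then obtained as in the proofs of Lemmas 2.6, 2.2 and 2.3.

For pairs, we first compute the ports of Lemma 2.7. If some $i$ has no admissible set, there is no packing. Otherwise $O(n^2)$ states and $O(n^3)$ rules remain. ∎

## 3 The Steiner Tree Packing Polytope

Let $\chi^F\in\{0,1\}^E$ denote the incidence vector of $F\subseteq E$. The *Steiner tree packing polytope* is
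$$\mathrm{STP}(G,\mathcal T):=\operatorname{conv}\{\chi^F\mid F\subseteq E\text{ is a packing}\}.$$
For edge disjoint packings of pairs on a wheel, this is the path packing polytope of [10].

Supersets of packings are packings. Hence the affine map that sets one coordinate to 1 maps the polytope into itself. Treating one coordinate at a time and using convexity, we obtain
$$x'\in \mathrm{STP}(G,\mathcal T),\quad x'\le x\le\mathbf 1\quad\Longrightarrow\quad x\in \mathrm{STP}(G,\mathcal T).\tag{2}$$

The rules of Definition 2.4 do not depend on the lengths. They give rise to the following class of inequalities.

**Definition 3.1** *Let $c\in\mathbb R^E$, $c\ge0$. Put $c(\rho):=c_e$ if the rule $\rho$ has a label $e\in E$, and $c(\rho):=0$ otherwise. A real function $\pi$ on the states is a* $c$-potential *if*
$$\pi(h(\rho))-\sum_{s\in N(\rho)}\pi(s)\le c(\rho)\qquad\text{for all rules }\rho.\tag{3}$$
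*In this case $c^Tx\ge\pi(s_0)$ is called a* potential inequality.

**Lemma 3.2** *Every point of $\mathrm{STP}(G,\mathcal T)$ satisfies all potential inequalities.*

**Proof.** Let $F$ be a packing. Apply Lemma 2.5 to $F\cup E_0$ and add up (3) over all occurrences of rules in the resulting derivation. The left-hand sides telescope to $\pi(s_0)$. The right-hand sides add up to at most $c(F)$. ∎

On wheels, the nontrivial facets come from the cut and windmill inequalities of [10], whose coefficients are 0, 1 and 2. Larger coefficients appear once the center of the wheel is replaced by a cycle.

Let $m\ge2$ and $k=2m+1$, and read indices modulo $k$. The graph $G_m$ consists of an outer cycle $(l_1,r_1,o_1,\dots,l_k,r_k,o_k)$, an inner cycle $(z_1,\dots,z_k)$, and the spokes $o_iz_i$. Put $T_i:=\{l_i,r_i\}$, $e_i:=l_ir_i$ and $f_i:=z_{i-1}z_i$.

**Lemma 3.3** *For either notion of packing, the inequality*
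$$\sum_{i=1}^{2m}x_{e_i}+m\,x_{e_k}+(m-1)\,x_{f_k}\ge2m\tag{4}$$
*defines a facet of the full-dimensional polytope $\mathrm{STP}(G_m,\mathcal T)$.*

**Proof.** Terminals have degree two and all other nodes have degree three. So the two notions of packing coincide, and no path of a packing passes through a terminal of another pair. The path of pair $i$ is therefore either the edge $e_i$ or a *detour* $l_i,o_{i-1},z_{i-1},\dots,z_i,o_i,r_i$. A *short* detour uses $f_i$, and a *long* one uses all other edges of the inner cycle. Cyclically adjacent pairs cannot both take detours, since they would share a spoke. The sets $E$ and $E\setminus\{e\}$, $e\in E$, are packings, so the polytope is full-dimensional.

For validity we distinguish three cases.

- Pair $k$ uses $e_k$. At most $m$ of the pairs $1,\dots,2m$ take detours, so the left-hand side of (4) is at least $m+m$.
- Pair $k$ takes the short detour. Pairs $1$ and $2m$ take no detour, and at most $m-1$ of the pairs between them do. The left-hand side is at least $(m+1)+(m-1)$.
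- Pair $k$ takes the long detour. No other detour is possible, and the left-hand side is at least $2m$.

Let $J_j$ be the packing in which the pairs $j+2,j+4,\dots,j+2m$ take short detours and every other pair $i$ uses $e_i$. Let $J_*$ consist of the long detour of pair $k$ and the edges $e_1,\dots,e_{2m}$. All these packings satisfy (4) with equality. Suppose that $b^Tx=\beta$ holds for all packings that do so.

The packing $J_j$ avoids $o_jz_j$, $o_{j-1}l_j$, $r_jo_j$ and $f_j$. Thus every edge with coefficient zero in (4) can be added to some $J_j$ that does not contain it, and $b$ vanishes on these edges.

The packings $J_j$ and $J_{j+2}$ differ only in that pair $j+2$ takes a detour in the first and pair $j+1$ in the second. Hence $b_{e_i}-b_{f_i}$ has the same value $\lambda$ for all $i$. In particular, $b_{e_i}=\lambda$ for $i\le 2m$. From $J_*$ we get $\beta=2m\lambda$. From $J_k$ we then get $b_{e_k}=m\lambda$, and so $b_{f_k}=(m-1)\lambda$. Thus $(b,\beta)$ is a multiple of the coefficient vector of (4). ∎

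Adding a separate triangle that carries one more pair replaces the polytope by its product with another full-dimensional polytope, and (4) still defines a facet. So the coefficients are also unbounded for even $k$, where on wheels the trivial and cut inequalities suffice [10].

## 4 A Complete Description of $\mathrm{STP}(G,\mathcal T)$

The description is obtained in two steps. We first show that the potential inequalities cut the polytope out of the unit cube. We then replace them by a system of polynomial size. The argument follows [13]. We give it in full, since our rules contain cycles and some states have no derivation.

**Theorem 4.1** *Let $G$ be a plane graph with a consecutive list $\mathcal T$ of terminal sets on its outer face. A point $x\in[0,1]^E$ belongs to $\mathrm{STP}(G,\mathcal T)$ if and only if it satisfies all potential inequalities.*

**Proof.** Necessity is Lemma 3.2. Let $x\in[0,1]^E$ satisfy all potential inequalities. Take any $c\ge0$ and a number $M>c^Tx$. Let $\pi(s)$ be the smaller of $M$ and the least $c$-cost of a derivation of $s$, with $\pi(s):=M$ if $s$ has no derivation. Then $0\le\pi\le M$.

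We check (3) for a rule $\rho$. If some successor has value $M$, the left-hand side is at most $0$. Otherwise $\rho$ and cheapest derivations of its successors form a derivation of $h(\rho)$, and (3) follows again. So $\pi$ is a $c$-potential, and
$$\pi(s_0)\le c^Tx<M.$$
Hence $s_0$ has a derivation of cost at most $c^Tx$. By Lemmas 2.6 and 2.3, its labels in $E$ form a packing $F$ with $c(F)\le c^Tx$.

In particular, the polyhedron $\mathrm{STP}(G,\mathcal T)+\mathbb R^E_+$ is nonempty. Every inequality $c^Tz\ge\gamma$ valid for it has $c\ge0$, and we have just shown that $x$ satisfies every such inequality. So $x$ lies in this polyhedron, and (2) gives $x\in\mathrm{STP}(G,\mathcal T)$. ∎

The pairs $(c,\pi)$ of Definition 3.1 form a polyhedral cone given by polynomially many inequalities. Therefore finitely many potential inequalities suffice, and a violated one can be found in polynomial time by linear programming. Passing to the dual variables, one for each rule, we arrive at the main result.

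**Theorem 4.2** *Let $G=(V,E)$ be a plane graph with $n$ nodes, and let $\mathcal T$ be a consecutive list of terminal sets on its outer face with $\tau$ terminals in total. Fix either edge disjoint or node disjoint packings, and take the states and rules of Definition 2.4 for the corresponding graph $H$. Then $\mathrm{STP}(G,\mathcal T)$ is the set of all $x\in\mathbb R^E$ for which there is a vector $y$, indexed by the rules, satisfying the following system.*

**Trivial inequalities:** *$x_e\le1$ for all $e\in E$, and $y_\rho\ge0$ for all rules $\rho$.*

**Edge inequalities:** *for all $e\in E$,*
$$x_e\ \ge\sum_{\rho\text{ has label }e}y_\rho .$$

**State equations:** *for all states $s$,*
$$\sum_{\rho:\,h(\rho)=s}y_\rho-\sum_{\rho:\,s\in N(\rho)}y_\rho=\begin{cases}1,&\text{if }s=s_0,\\0,&\text{otherwise.}\end{cases}$$

*The system has $O(n^3\tau^3)$ variables and constraints, all its coefficients are $0$ or $\pm1$, and it can be constructed in polynomial time.*

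**Proof.** Let $F$ be a packing, and let $y_\rho$ be the number of occurrences of $\rho$ in the derivation that Lemma 2.5 provides for $F\cup E_0$. Each occurrence of a state in the derivation is the head of one rule. Except at the root, it is also a successor of one rule. This gives the state equations. The edge inequalities hold for $x=\chi^F$, because the labels lie in $F\cup E_0$ and are not repeated. By convexity, every point of the polytope extends to a solution of the system.

Conversely, let $(x,y)$ be a solution. Then $x\in[0,1]^E$. For every $c\ge0$ and every $c$-potential $\pi$,
$$c^Tx\ \ge\ \sum_\rho c(\rho)\,y_\rho\ \ge\ \sum_\rho y_\rho\Big(\pi(h(\rho))-\sum_{s\in N(\rho)}\pi(s)\Big)\ =\ \pi(s_0).$$
By Theorem 4.1, $x\in\mathrm{STP}(G,\mathcal T)$. The statements on size and construction follow from Lemma 2.3 and Definition 2.4. ∎

Theorems 4.1 and 4.2 carry over to node disjoint directed paths in a plane digraph, provided that all $T_i$ are pairs and every path is to run from $l_i$ to $r_i$. We add pendant arcs at the terminals, draw the underlying simple graph, and allow R4 only for arcs $(u,v)$, which serve as the labels.

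Only Step 3 of Lemma 2.6 needs an addition. Direct the edges of $\partial R_i$ so that $R_i$ lies on their right. Then indegree equals outdegree at every node, and $A_i$ runs from $r_i$ to $l_i$. So $\partial R_i\setminus Z$ contains a directed path from $l_i$ to $r_i$. On the left of an edge of this path, $\omega$ differs from the $i$-th unit vector and has coordinate sum at most 1, by (1). Some coordinate $\omega_m$ is therefore smaller on the left than on the right. This means that $P_m$ traverses the edge in the chosen direction, so the arc is a label.

## Final Remarks

Consecutive order enters our argument through the single polygon that separates all the trees from each other. Because only one side of each $[l_i,r_i]$-path faces the other trees, one triangulation enforces disjointness everywhere. For edge disjoint paths with arbitrary pairs on the outer face, [4] rules out a polynomial algorithm, and hence a system as in Theorem 4.2 that is constructible in polynomial time, unless $\mathcal P=\mathcal{NP}$.

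We have not determined which potential inequalities define facets. Lemma 3.3 gives coefficients that grow linearly with the number of terminal pairs, and we do not know whether they can grow exponentially. It would also be interesting to know whether the saving of Lemma 2.7 has a polyhedral counterpart, that is, whether consecutive pairs always admit a system of size $O(n^3)$.
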